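\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks,citecolor=red]{hyperref}
\numberwithin{equation}{section}

\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\T}{\top}
\newcommand{\cF}{{\mathcal F}}
\newcommand{\cG}{{\mathcal G}}
\newcommand{\cQ}{{\mathcal Q}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cJ}{{\mathcal J}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{prop}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{remark}[definition]{Remark}


\begin{document}
\title[RIP of random convolutions at linear sparsity]{Dimension-free bounds for the RIP and random convolutions at linear sparsity}
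\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove a bound for suprema of chaos processes that has no dimension-dependent factor, and apply it to subsampled random convolutions on a finite group of order $n$. On an abelian group, a Gaussian convolution loses the restricted isometry property (RIP) beyond sparsity $O(n/\log n)$. We show that on every nonabelian simple group the RIP holds up to sparsity proportional to $n$. Moreover, any prescribed set of $m\gtrsim s\log(en/s)$ rows suffices once $s\ge n/\sqrt{d_*}$, where $d_*$ is the least dimension of a nontrivial representation. This number of rows is optimal. We also obtain translation-invariant subspaces that attain the Kashin--Garnaev--Gluskin bound. For partial random circulant matrices, we get the condition $m\gtrsim s\log(em)\log(en/s)$ for arbitrary rows, and the optimal condition when the rows form a Sidon set.
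\end{abstract}
\maketitle

\section{Introduction}

\subsection{Compressed sensing}
A vector is $s$-sparse if at most $s$ of its entries are nonzero. The restricted isometry constant $\delta_s$ of $\Phi\in\R^{m\times n}$ is the least $\delta\ge0$ such that
\[
(1-\delta)\|x\|_2^2\le\|\Phi x\|_2^2\le(1+\delta)\|x\|_2^2\qquad\text{for all $s$-sparse }x.
\]
Since $\Phi$ is real, real and complex vectors give the same constant. When $\delta_{2s}$ is small, $\ell_1$-minimization recovers every $s$-sparse $x$ stably from $\Phi x$; see \cite{FR}. This requires $m\gtrsim s\log(en/s)$ \cite{FPRU}, and matrices with independent Gaussian entries attain that order for all $s$. In particular they work at \emph{linear sparsity}, where $s$ and $m$ are fixed fractions of $n$. Their kernels are then the almost Euclidean subspaces of $\ell_1^n$ discovered by Kashin \cite{Kashin,GG}.

For structured random matrices, the known conditions usually carry additional powers of $\log n$. At linear sparsity any such factor makes the condition empty. In this paper we give a criterion under which these factors disappear, and we show that convolution with $n$ independent random variables can meet it.

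\subsection{Related work}
Let $G$ be a group of order $n$. The convolution of $x,\xi\in\R^G$ is $(x*\xi)(h)=\sum_g x(g)\xi(g^{-1}h)$. For a set $\Omega\subset G$ of cardinality $m$, let $P_\Omega$ be the restriction to $\Omega$, and put
\[
\Phi_\xi x=\frac1{\sqrt m}P_\Omega(x*\xi).
\]
When $G=\Z_n$, this is the partial circulant matrix generated by $\xi$.

For $G=\Z_n$, a subgaussian generator and any fixed $\Omega$, Krahmer, Mendelson and Rauhut \cite{KMR} proved the RIP for $m\gtrsim s\log^2s\log^2n$. Their tool is a general bound for suprema of chaos processes in terms of Talagrand's $\gamma_2$ functional. For a bounded generator and a random $\Omega$, Huang, Pang and Xu \cite{HPX} combined \cite{KMR} with the subsampling theorem of Haviv and Regev \cite{HR} and obtained $m\gtrsim s\log^2s\log n$, provided that $s\lesssim n/\log^4n$. They also showed that some restriction on the signals is needed, because the full circulant matrix is not a near isometry \cite[Proposition 3.1]{HPX}. Our starting point is the question of what determines this range of sparsity.

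For random $\Omega$, Mendelson, Rauhut and Ward \cite{MRW} proved the weaker null space property with $m\gtrsim s\log(en/s)$ when $s\lesssim\sqrt{n/\log n}$. Their results for larger $s$ also stop at $n/\log^4n$. Measurements built from representations of general groups were studied by Junge and Lee \cite{JL} and by F\"uhr and Gilles \cite{FG,GF}, with additional logarithmic factors. For subsampled flat unitary matrices, Burstein, Iosevich and Krause \cite{BIK} recently improved the bound of \cite{HR} to $s\log(2s)\log(en/s)$.

\subsection{Main results}
Throughout, $\xi$ is a real random vector with independent $L$-subgaussian entries of mean $0$ and variance $1$. The letters $C,c$ denote positive constants that depend at most on $L$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

Let $1=d_1\le d_2\le\cdots$ be the dimensions of the irreducible unitary representations $\pi_1,\pi_2,\dots$ of $G$, where $\pi_1$ is trivial. Define
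\begin{equation}\label{eq:kappa}
\kappa(G,s)=\max\Big\{\log(e\,i\,d_i):\ d_i\le\frac ns\log^4(e\,i\,d_i)\Big\}\ \ge1 .
\end{equation}
Thus $\kappa(G,s)$ is small when $G$ has few representations of small dimension. For abelian groups it equals $\log(en)$. Let $\mu(\Omega)$ be the least positive integer such that every $g\neq1$ can be written in at most $\mu(\Omega)$ ways as $h'h^{-1}$ with $h,h'\in\Omega$.

\begin{theorem}\label{th:rip}
Let $G$ be a group of order $n$, let $\Omega\subset G$ be any set of $m$ elements, and let $1\le s\le n$, $0<\delta<1$ and $u\ge0$. Put
\[
\kappa=\min\big\{\kappa(G,s),\ \log(em),\ \sqrt{\mu(\Omega)}\big\}.
\]
If $m\ge C\delta^{-2}\kappa\, s\,(\log(en/s)+u)$, then $\Phi_\xi$ satisfies $\delta_s\le\delta$ with probability at least $1-e^{-u}$.
\end{theorem}

The main case is the following one.

\begin{corollary}\label{co:simple}
Let $G$ be a nonabelian finite simple group, and let $d_*=d_2$.
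\begin{enumerate}
\item For all $s$ we have $\kappa(G,s)\le C\log(en/s)$. Hence, if $m\ge\theta n$, then $\delta_s\le\delta$ with probability at least $1-e^{-u}$ for all $s\le c(\theta,\delta,u,L)\,n$.
\item If $s\ge n/\sqrt{d_*}$, then $\kappa(G,s)\le C$. Hence, for every set $\Omega$ of
\[
m\ge C\delta^{-2}s\,(\log(en/s)+u)
\]
elements, $\delta_s\le\delta$ with probability at least $1-e^{-u}$.
\end{enumerate}
\end{corollary}

The number of rows in (2) has the same order as for a Gaussian matrix. We have $d_*\to\infty$ as $n\to\infty$, and for $G=\mathrm{PSL}_2(p)$ the range in (2) contains all $s\ge2n^{5/6}$. In contrast, on an abelian group a Gaussian generator fails for every $\Omega$ once $s\ge4n/\log n$ (Proposition \ref{pr:abelian}).

The same argument gives Kashin subspaces with a transitive group of symmetries.

\begin{theorem}\label{th:kashin}
Let $G$ be a nonabelian simple group of order $n$, and let $n\,d_*^{-1/3}\le m\le n$. There is a subspace $E\subset\R^G$ of codimension at most $m$, invariant under all left translations, such that
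\[
\|x\|_2\le C\sqrt{\frac{\log(en/m)}m}\,\|x\|_1\qquad\text{for all }x\in E.
\]
Here $C$ is an absolute constant.
\end{theorem}

For $m<n$ this is the best possible order among all subspaces \cite{GG}. For $m=n/2$ the normalized $\ell_1$ and $\ell_2$ norms are equivalent on $E$ up to an absolute constant. On $\Z_2^k$, Bourgain observed that every invariant subspace of that dimension loses a factor $c\sqrt{\log n}$; see \cite{GMPT}.

Both theorems follow from an inequality in which no group appears. Let $(W_j)_{j\in\cJ}$ be a finite family of real $m\times N$ matrices. For a probability vector $q$ on $\cJ$ put $W(q)=\sum_jq_jW_j$. We write $\KL$ for relative entropy.

\begin{theorem}\label{th:chaos}
Let $\cQ$ be a nonempty closed convex set of probability vectors on $\cJ$, and let $\Lambda\ge1$ and $\ell>0$. Assume the following.
\begin{enumerate}
\item[(H1)] There is a probability vector $\nu$ with $\KL(q\|\nu)\le\Lambda$ for all $q\in\cQ$.
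\item[(H2)] $\|W_j\|\le\ell$ for all $j$, and for each integer $r\ge1$ there is a map $\widehat W_r:\cJ^r\to\R^{m\times N}$ with
\[
q^{\otimes r}\big\{\|\widehat W_r-W(q)\|\le\ell/\sqrt r\big\}\ge\tfrac12\qquad\text{for all }q\in\cQ .
\]
\end{enumerate}
For $u\ge0$ put $\Gamma=\ell\sqrt{\Lambda+u}$ and $d_F=\max_{q\in\cQ}\|W(q)\|_F$. Then, with probability at least $1-e^{-u}$,
\[
\sup_{q\in\cQ}\Big|\,\|W(q)\xi\|_2^2-\|W(q)\|_F^2\Big|\le C\,\Gamma\,(d_F+\Gamma).
\]
\end{theorem}

This has the form of the inequality in \cite{KMR}, with $\ell\sqrt\Lambda$ in the place of $\gamma_2$. Condition (H2) says that the mean $W(q)$ can be estimated from $r$ samples at the usual rate. It concerns one $q$ at a time, so matrix concentration inequalities can verify it. For sparse vectors $\Lambda\asymp\log(en/s)$, and no other logarithm is lost.

We briefly describe the proof. We regard the maximizing $q$ as a random variable and reveal it along a filtration. Its relative entropy is a single budget for all scales. This controls the sum of the \emph{squares} of the terms whose sum defines $\gamma_2$. What remains is a sum in which the increments of $W(q)$ act on a second martingale. We bound it by a growth argument for a Gaussian functional, although the underlying metric changes with that martingale. The main new step, Lemma \ref{le:mix}, shows that the entropy gained by mixing the optimizers pays for this change.

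Several ingredients come from earlier work. The growth argument and square-summable chaining for ellipsoids are due to Talagrand \cite{Tal}, and the way we absorb later scales follows van Handel \cite{vH}. Square-summable chaining on Euclidean balls was recently applied to Gaussian matrices and tensors in \cite{BMM,DW}. Writing sparse vectors as means goes back to Maurey. An entropy budget of order $\log(en/s)$ shared by all scales is used in \cite{BIK} for row sampling.

\begin{remark}
For partial circulant matrices, Theorem \ref{th:rip} gives the following at fixed $\delta$. Any set of $m\gtrsim s\log(em)\log(en/s)$ rows suffices, for every subgaussian generator. For $m\asymp n$, the range $s\lesssim n/\log^4n$ of \cite{HPX} becomes $s\lesssim n/(\log n\log\log n)$. If $\Omega$ is a Sidon set, that is, $\mu(\Omega)=1$, then the optimal condition $m\gtrsim s\log(en/s)$ suffices. Explicit Sidon sets in $\Z_n$ exist for all $m\le c\sqrt n$. We do not claim that the factor $\log(em)$ is best possible for arbitrary rows.
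\end{remark}

\section{Preliminaries}

\begin{definition}
A real random variable $X$ is $L$-subgaussian if $\PP(|X|\ge t)\le2\exp(-t^2/2L^2)$ for all $t\ge0$.
\end{definition}

\begin{theorem}[Hanson--Wright inequality \cite{RV}]\label{th:HW}
For every symmetric matrix $M$ and $t\ge0$,
\[
\PP\big(|\xi^\T M\xi-\tr M|>C(\sqrt t\,\|M\|_F+t\|M\|)\big)\le2e^{-t}.
\]
\end{theorem}

\begin{theorem}[\cite{Tropp,BvH}]\label{th:BvH}
Let $T$ be a sum of independent centered complex $d\times d$ matrices, each of norm at most $2$. Suppose that $\|\E TT^*\|,\|\E T^*T\|\le\sigma^2$, and that $\E|\tr(MT)|^2\le v^2\|M\|_F^2$ for all $M$. For $t\ge\log(8d)$, each of the following holds with probability at least $1-4de^{-t}$:
\begin{align}
\|T\|&\le C(\sigma\sqrt t+t),\label{eq:bern}\\
\|T\|&\le C(\sigma+v\,t^{3/2}+t^2).\label{eq:free}
\end{align}
\end{theorem}

Here \eqref{eq:bern} is the matrix Bernstein inequality. For \eqref{eq:free}, apply the sharp concentration theorem of Brailovskaya and van Handel \cite[Section 2.3.2]{BvH}, which builds on \cite{BBvH}, to the self-adjoint dilation of $T$. It gives the bound
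$2\sigma+C(\sqrt{v\sigma}\log^{3/4}(2d)+v\sqrt t+\sigma^{2/3}t^{2/3}+t)$,
and \eqref{eq:free} follows by Young's inequality.

\begin{theorem}[Talagrand \cite{Tal96}]\label{th:T2}
Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and let $P$ be a probability measure on the same space. There is a coupling $(X,X')$ of $P$ and $\gamma$ with $\E\|X-X'\|_2^2\le2\KL(P\|\gamma)$.
\end{theorem}

We use the convexity of relative entropy, its chain rule, the data processing inequality, and the variational inequality
\begin{equation}\label{eq:DV}
\int f\,dP\le\KL(P\|Q)+\log\int e^f\,dQ .
\end{equation}
For a random probability vector $p$ with mean $\bar p$ we also have
\begin{equation}\label{eq:gap}
\E\KL(p\|\nu)-\KL(\bar p\|\nu)=\E\KL(p\|\bar p).
\end{equation}

The next three lemmas are standard in substance. The first is Fano's argument.

\begin{lemma}\label{le:fano}
Let $S$ be a finite set and let $\theta$ map $S$ into a normed space. Let $Q$ and $P_\omega$, $\omega\in S$, be probability measures with $\KL(P_\omega\|Q)\le h$. Suppose that some estimator $\widehat\theta$ satisfies $P_\omega^{\otimes r}\{\|\widehat\theta-\theta(\omega)\|\le a\}\ge1/2$ for all $\omega\in S$. Then $S$ can be partitioned into at most $4e^{2rh}$ sets, on each of which $\theta$ has diameter at most $4a$.
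\end{lemma}

\begin{proof}
Let $B_\omega$ be the event in the hypothesis. Data processing gives $rh\ge\frac12\log(1/Q^{\otimes r}(B_\omega))-\log2$, so $Q^{\otimes r}(B_\omega)\ge e^{-2rh}/4$. Take a maximal subset of $S$ whose images are more than $2a$ apart. Its events are disjoint, so it has at most $4e^{2rh}$ elements. The balls of radius $2a$ around their images cover $\theta(S)$.
\end{proof}

\begin{lemma}\label{le:sud}
Let $U$ be a linear map between Euclidean spaces, let $\varphi$ be continuous, and let $X$ be a standard Gaussian vector. For compact $S$ put $F(S)=\E\max_{p\in S}\{\ip{X,Up}-\varphi(p)\}$. Suppose that $S_1,\dots,S_M$ are compact, that each $U(S_i)$ has diameter at most $a$, and that there are $p_i\in S_i$ with $\|Up_i-Up_j\|_2\ge a'$ for $i\ne j$. Then
\[
F\Big(\bigcup_iS_i\Big)\ge\min_iF(S_i)+(ca'-Ca)\sqrt{\log M}.
\]
\end{lemma}

\begin{proof}
The function $f_i(X)=\max_{p\in S_i}\{\ip{X,Up-Up_i}-\varphi(p)\}$ is $a$-Lipschitz and has mean $F(S_i)$. By Gaussian concentration, $\E\max_i(F(S_i)-f_i)\le Ca\sqrt{\log M}$. By Sudakov's minoration, $\E\max_i\ip{X,Up_i}\ge ca'\sqrt{\log M}$. The claim follows, since its left side is $\E\max_i(\ip{X,Up_i}+f_i)$.
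\end{proof}

\begin{lemma}\label{le:layer}
Let $S$ be a finite pseudometric space of diameter at most $\Delta$, let $\phi:S\to[0,\infty)$, and let $A,b,M\ge1$. Suppose that for each $a>0$ the set $\{\phi\le a\}$ can be partitioned into at most $M$ sets of diameter at most $Aa$. Then $S$ has a partition into at most $e^{2b}M$ sets in which the set containing $\omega$ has diameter at most $2A\phi(\omega)+A2^{-b}\Delta$.
\end{lemma}

\begin{proof}
Keep $\{\phi>\Delta\}$ as one set. Apply the hypothesis to $\{\phi\le2^{-\lceil b\rceil}\Delta\}$ and to each layer $\{2^{-i-1}\Delta<\phi\le2^{-i}\Delta\}$, $0\le i<\lceil b\rceil$.
\end{proof}

\section{Proofs of Theorem \ref{th:rip}, Corollary \ref{co:simple} and Theorem \ref{th:kashin}}

In this section we assume Theorem \ref{th:chaos}. We first show that the representations of $G$ must enter the result. The argument extends \cite[Proposition 3.1]{HPX} from the trivial character to all one-dimensional characters.

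\begin{prop}\label{pr:abelian}
Suppose that $G$ has $k$ one-dimensional characters and that $\xi$ is standard Gaussian. With probability tending to $1$ as $k\to\infty$, for all nonempty $\Omega$ and all $s\le n$,
\[
1+\delta_s\ge\frac{s\log k}{2n}.
\]
\end{prop}

\begin{proof}
For a character $\chi$ put $\widehat\xi(\chi)=\sum_g\overline{\chi(g)}\xi(g)$, so that $\chi*\xi=\widehat\xi(\chi)\chi$. The average of the unit vectors $\chi1_S/\sqrt s$ over all sets $S$ of size $s$ is $(\sqrt s/n)\chi$. By convexity,
\begin{equation}\label{eq:char}
1+\delta_s\ge sn^{-2}|\widehat\xi(\chi)|^2 .
\end{equation}
Choose at least $k/2$ characters, no two of them conjugate. The corresponding variables $\operatorname{Re}\widehat\xi(\chi)$ are independent centered Gaussians of variance at least $n/2$. Their maximum exceeds $\sqrt{(n/2)\log k}$ with probability tending to $1$.
\end{proof}

Taking $\chi=1$ in \eqref{eq:char} shows that, on any group, a Gaussian generator fails with probability at least $e^{-Cn/s}$. So at linear sparsity the failure probability cannot tend to $0$ with $n$.

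We now write sparse vectors as means. Let $\cJ=\{\pm1\}\times G$, let $\nu$ be uniform on $\cJ$, and let $\cQ$ be the set of probability vectors with $\|q\|_2\le2/\sqrt s$. By Jensen's inequality,
\[
\KL(q\|\nu)\le\log(2n\|q\|_2^2)\le\log(8n/s)=:\Lambda ,
\]
so (H1) holds. Put $f_q(g)=q(1,g)-q(-1,g)$. Then $\|f_q\|_1\le1$ and $\|f_q\|_2\le2/\sqrt s$. Every real $s$-sparse unit vector $x=x^+-x^-$ equals $\sqrt s f_q$ for
\[
q(\pm1,g)=\frac{x^\pm(g)}{\sqrt s}+\frac1{2n}\Big(1-\frac{\|x\|_1}{\sqrt s}\Big),
\]
and this $q$ belongs to $\cQ$.

For $f\in\R^G$ write $\pi_i(f)=\sum_gf(g)\pi_i(g)$ and $\|f\|_*=\max_i\|\pi_i(f)\|$. Plancherel's formula reads $\sum_id_i\|\pi_i(f)\|_F^2=n\|f\|_2^2$. Given $r$ independent samples $(\varepsilon_l,g_l)$ from $q$, let $\bar f=r^{-1}\sum_l\varepsilon_l1_{\{g_l\}}$. Its mean is $f_q$.

\begin{lemma}\label{le:est}
For each $r\ge1$ there is an estimator $\widehat f\in\R^G$, based on $r$ samples, such that for every $q\in\cQ$ we have $\|\widehat f-f_q\|_*\le C\sqrt{\kappa(G,s)/r}$ with probability at least $1/2$.
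\end{lemma}

\begin{proof}
Put $\theta=s/n$. Define $\widehat f$ by $\pi_i(\widehat f)=\pi_i(\bar f)$ if $\theta d_i\le r$, and $\pi_i(\widehat f)=0$ otherwise. It is real, because conjugate representations have the same dimension. If $\theta d_i>r$, Plancherel's formula gives $\|\pi_i(f_q)\|^2\le4/(\theta d_i)<4/r$.

Now fix $i$ with $\theta d_i\le r$. Put $t=\log(e\,i\,d_i)$ and
\[
T=r\,\pi_i(\bar f-f_q)=\sum_{l\le r}\big(\varepsilon_l\pi_i(g_l)-\E\,\varepsilon_l\pi_i(g_l)\big).
\]
Since $\sum_i1/(4i^2)<1/2$, it suffices to show that $\|T\|\le C\sqrt{\kappa(G,s)r}$ with probability at least $1-1/(4i^2)$. We apply Theorem \ref{th:BvH} at most twice, with $4t$ in place of $t$. Each application fails with probability at most $4d_ie^{-4t}\le1/(8i^2)$.

If $\theta d_i\le t^4$, then $t\le\kappa(G,s)$. In this case \eqref{eq:bern} and the trivial bound $\|T\|\le2r$ give $\|T\|\le C\sqrt{rt}$.

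Otherwise $t^4<\theta d_i\le r$. The set $H=\{j\in\cJ:q_j>t/s\}$ satisfies $q(H)\le(s/t)\|q\|_2^2\le4/t$. Write $T=T'+T''$, where $T'$ and $T''$ are the centered sums over the samples in $H$ and outside $H$, respectively. For $T'$ we may take $\sigma^2=4r/t$, so \eqref{eq:bern} gives $\|T'\|\le C(\sqrt r+t)$. For $T''$ we may take $\sigma^2=r$, and the Schur orthogonality relations give
\[
\E|\tr(MT'')|^2\le r\,\frac{2t}s\sum_{g}|\tr(M\pi_i(g))|^2=\frac{2rt}{\theta d_i}\|M\|_F^2\le\frac{2r}{t^3}\|M\|_F^2 .
\]
By \eqref{eq:free}, $\|T''\|\le C(\sqrt r+t^2)$. As $t^2\le\sqrt r$, we get $\|T\|\le C\sqrt r$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:rip}]
Let $A(x)$ be the matrix of the map $\xi\mapsto P_\Omega(x*\xi)$, and let $A_g=A(1_{\{g\}})$. Then $A_gA_g^\T=I_m$ and $\|A(x)\|_F^2=m\|x\|_2^2$. Decomposing the regular representation gives $\|A(x)\|\le\|x\|_*$. Put $W_{(\varepsilon,g)}=\varepsilon\sqrt sA_g$, so that $W(q)=A(\sqrt sf_q)$ and $d_F\le2\sqrt m$. We claim that (H2) holds with $\ell=C\sqrt{\kappa s}$.

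If $\kappa=\kappa(G,s)$, use the estimator $A(\sqrt s\widehat f)$ from Lemma \ref{le:est}. In the other two cases use $A(\sqrt s\bar f)$. By symmetrization and Markov's inequality, it is then enough to show that
\begin{equation}\label{eq:type}
\E\|T\|\le C\sqrt{\kappa r},\qquad T=\sum_{l\le r}\varepsilon_lA_{g_l},
\end{equation}
for arbitrary fixed $g_l$ and independent uniform signs $\varepsilon_l$.

Both $\sum_lA_{g_l}A_{g_l}^\T$ and $\sum_lA_{g_l}^\T A_{g_l}$ have norm at most $r$ and trace $rm$. For $p\ge2$, the noncommutative Khintchine inequality \cite{LP} therefore bounds the expected Schatten $p$-norm of $T$ by $C\sqrt{pr}\,m^{1/p}$. The choice $p=2\log(em)$ gives \eqref{eq:type} for $\kappa=\log(em)$.

Next, the $(h',h)$ entry of $TT^\T$ is $\alpha(h'h^{-1})$, where $\alpha(g)=\sum_{l,l'}\varepsilon_l\varepsilon_{l'}1\{g_lg_{l'}^{-1}=g\}$. We have $\E\alpha(1)=r$ and $\sum_{g\ne1}\E\alpha(g)^2\le2r^2$. Bounding the off-diagonal part of $TT^\T$ by its Frobenius norm yields $\E\|T\|^2\le r+r\sqrt{2\mu(\Omega)}$. This gives \eqref{eq:type} for $\kappa=\sqrt{\mu(\Omega)}$ and proves the claim.

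Theorem \ref{th:chaos} now gives $m\delta_s\le C\Gamma(\sqrt m+\Gamma)$ with probability at least $1-e^{-u}$, where $\Gamma^2\le C\kappa s(\log(en/s)+u)$. The theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{co:simple}]
Liebeck and Shalev \cite{LS} proved that $\sum_id_i^{-t}\to1$ for every fixed $t>1$, as the order of the nonabelian simple group $G$ tends to infinity. Hence $d_*\to\infty$, and $i/d_i^2\le\sum_ld_l^{-2}\le C$ for all such $G$ and all $i$. An index that occurs in \eqref{eq:kappa} therefore satisfies $d_i\le(n/s)\log^4(Cd_i^3)$. This implies $d_i\le C(n/s)^2$, which gives (1). If $n/s\le\sqrt{d_*}$ and $i\ge2$, it implies $\sqrt{d_i}\le\log^4(Cd_i^3)$. Then $d_i$ and $i$ are bounded, which gives (2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:kashin}]
We may assume that $n$, and hence $d_*$, is large, since for bounded $n$ we can take $E=\R^G$. Put $\theta=m/(4n)$, $k_1=1$, and $k_i=\lfloor\theta d_i\rfloor\ge\theta d_i/2$ for $i\ge2$. Let $\tau$ be the direct sum of $k_i$ copies of each $\pi_i$. We regard it as a real orthogonal representation of dimension $N=2\sum_ik_id_i\le m$. For $x\in\R^G$ we have $\|\tau(x)\|\le\|x\|_*$ and $\|\tau(x)\|_F^2=2\sum_ik_i\|\pi_i(x)\|_F^2$. By Plancherel's formula,
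\[
\frac m4\|x\|_2^2\le\|\tau(x)\|_F^2\le\frac m2\|x\|_2^2+2\|x\|_1^2 .
\]
Let $s=\lfloor c_0m/\log(en/m)\rfloor$, where $c_0$ is a small absolute constant. Then $s\ge n/\sqrt{d_*}$ for large $n$. Take $W_{(\varepsilon,g)}=\varepsilon\sqrt s\,\tau(g)$, so that $d_F^2\le2m+2s\le4m$. By Lemma \ref{le:est} and Corollary \ref{co:simple}, (H2) holds with $\ell=C\sqrt s$.

Apply Theorem \ref{th:chaos} with Gaussian $\xi$ and $u=1$. Since $\Gamma^2\le Cc_0\log(1/c_0)m$, for small $c_0$ we obtain a vector $\xi\in\R^N$ such that
\[
\frac m8\|x\|_2^2\le\|\tau(x)\xi\|_2^2\le3m\|x\|_2^2\qquad\text{for all $s$-sparse }x .
\]
The space $E=\{x:\tau(x)\xi=0\}$ has codimension at most $m$. It is left invariant, because $\tau(1_{\{g\}}*x)=\tau(g)\tau(x)$. Split $x\in E$ into blocks $x^0,x^1,\dots$ of $s$ coordinates, in order of decreasing magnitude. Then $\sum_{i\ge1}\|x^i\|_2\le\|x\|_1/\sqrt s$. From $\tau(x^0)\xi=-\sum_{i\ge1}\tau(x^i)\xi$ we get $\|x^0\|_2\le5\sum_{i\ge1}\|x^i\|_2$. Hence $\|x\|_2\le6\|x\|_1/\sqrt s$.
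\end{proof}

\section{Proof of Theorem \ref{th:chaos}}

We may assume that $\xi$ takes finitely many values. Indeed, replace each entry by its conditional expectation on a fine finite partition of $\R$, rescaled to have variance $1$. These variables are $CL$-subgaussian and approximate the original ones in $L_2$, and the supremum in the theorem is a continuous function of $\xi$. Let $\PP_0$ be the law of $\xi$. The theorem reduces to the following statement.

\begin{prop}\label{pr:key}
There is a constant $C_0$, depending only on $L$, with the following property. Assume \textup{(H1)} and \textup{(H2)}, put $\Gamma=\ell\sqrt\Lambda$, and let $R\ge\max\{d_F,C_0\Gamma\}$. Let $\cE$ be a set of values of $\xi$ with $\PP_0(\cE)\ge e^{-\Lambda}$, on which $\sup_{p\in\cQ}\|W(p)\xi\|_2\le R$. Then every map $q:\cE\to\cQ$ satisfies
\[
\Big|\E\big[\,\|W(q)\xi\|_2^2-\|W(q)\|_F^2\ \big|\ \cE\big]\Big|\le C_0\Gamma R .
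\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{th:chaos}]
Let $q=q(\xi)$ attain the supremum, and put $Z=\|W(q)\xi\|_2^2-\|W(q)\|_F^2$. With $\Gamma$ as in the theorem, let $R_*=d_F+4C_0\Gamma$ and $T=4C_0\Gamma R_*$. For $i\ge0$ consider the events
\[
\cE_i^\pm=\{4^iT<\pm Z\le4^{i+1}T\}.
\]
On them, $\sup_p\|W(p)\xi\|_2^2\le d_F^2+4^{i+1}T\le4^{i+1}R_*^2$. Put $\Lambda_i=\Lambda+u+i+2$, so that $\ell\sqrt{\Lambda_i}\le2^{i+1}\Gamma$. If $\PP_0(\cE_i^\pm)\ge e^{-\Lambda_i}$, then Proposition \ref{pr:key}, with $\Lambda_i$ and $R=2^{i+1}R_*$, gives $4^iT<C_04^{i+1}\Gamma R_*=4^iT$. This is impossible. Hence $\PP_0(|Z|>T)\le2\sum_ie^{-\Lambda_i}\le e^{-u}$.
\end{proof}

The rest of the paper proves Proposition \ref{pr:key}. We work on the finite set $\cE$ with the measure $\PP=\PP_0(\cdot\mid\cE)$, and denote its points by $\omega$. Put $V=W(q)$ and $\psi(p)=\KL(p\|\nu)$. Then $\|V\|\le\ell$, $\|V\|_F\le R$, and $0\le\psi\le\Lambda$ on $\cQ$.

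\begin{lemma}\label{le:union}
Let $b\ge\Lambda$, and let $M$ be a random symmetric matrix on $\cE$ with at most $e^b$ values. There is a random variable $\Theta\ge0$ with $\PP(\Theta>0)+\E\Theta\le e^{-b}$ such that
\[
|\xi^\T M\xi-\tr M|\le C(1+\Theta)\big(\sqrt b\,\|M\|_F+b\|M\|\big).
\]
In particular, if $M$ is an orthogonal projection of rank at most $2b$, then
\begin{equation}\label{eq:proj}
\|M\xi\|_2^2\le C_1(1+\Theta)\,b .
\end{equation}
\end{lemma}

\begin{proof}
We have $\PP\le e^\Lambda\PP_0$. By Theorem \ref{th:HW} and a union bound, the ratio of $|\xi^\T M\xi-\tr M|$ to $C(\sqrt b\|M\|_F+b\|M\|)$ exceeds $5+t$ with probability at most $2e^{-(3+t)b}$, for all $t\ge0$. Let $\Theta$ be the excess of this ratio over $5$.
\end{proof}

\subsection{The filtration}
Let $K\ge2$ be an integer, and put $b_k=K^{2k}\Lambda$. We will take $K$ large, depending only on $L$. Constants written $C$ do not depend on $K$, while constants written $C_K$ may.

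We construct successively finer partitions $\cF_0=\{\cE\},\cF_1,\dots$, where $\cF_k$ has at most $e^{b_k}$ cells. Let $\E_k$ be the conditional expectation given $\cF_k$, with the convention $\E_k=0$ for $k<0$. Put
\[
q_k=\E_kq,\qquad V_k=\E_kV,\qquad\xi_k=\E_k\xi,\qquad S_k=V_k^\T V_k-V_{k-1}^\T V_{k-1}.
\]
We also need the $m\times(N+1)$ matrices
\[
Z_k=\big[\,(V+V_{k-3})\xi\ \big|\ V\,\big],\qquad z_k=\sum_{i=0}^k(\E_i-\E_{i-1})Z_i=:\big[\,w_k\ \big|\ V_k\,\big].
\]
Note that $Z_k$ is defined as soon as $\cF_{k-3}$ is, and that $\|Z_k\|_F\le3R$. The sequence $(z_k)$ is a martingale. With $z_{-1}=0$, put
\[
\zeta_k=\|z_k-z_{k-1}\|_F\le6R,\qquad\sigma^2=\sum_{k\ge0}\E\zeta_k^2 .
\]
On each cell of $\cF_k$ we have two pseudometrics,
\[
\rho(\omega,\omega')=\|V(\omega)-V(\omega')\|,\qquad\rho_k(\omega,\omega')=\|(V(\omega)-V(\omega'))^\T z_k\|_F .
\]
Let $\epsilon_k(\omega)$ be the $\rho$-diameter of the cell of $\cF_k$ containing $\omega$. Let $a_k(\omega)$ be the $\rho_k$-diameter of the cell of $\cF_{k+1}$ containing $\omega$.

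Given $\cF_k$, we first split each of its cells $E$ by the common refinement of three partitions.
\begin{enumerate}
\item[(a)] A partition of $E$ into at most $e^{6b_k}$ sets that minimizes the expected squared $\rho$-diameter of the set containing $\omega$.
\item[(b)] A partition of $E$ into at most $e^{6b_k}$ sets that minimizes the expected $\rho_k$-diameter of the set containing $\omega$.
\item[(c)] Let $v_1,v_2,\dots$ be orthonormal eigenvectors of $S_k$ for its $\min\{N,\lceil b_k\rceil\}$ eigenvalues of largest modulus, and let $\Pi_k$ be the projection onto their span. Keep $\{\|\Pi_k\xi\|_2^2>C_1b_k\}$ as one set, and split the rest of $E$ according to the integer parts of the numbers $\ip{\xi,v_i}$.
\end{enumerate}
A ball of radius $C\sqrt{b_k}$ in dimension at most $2b_k$ contains at most $e^{Cb_k}$ integer points. So (c) produces at most $e^{Cb_k}$ sets.

We then refine the resulting partition $\cG$ by an energy increment argument. Its energy is $\sum_{i=k+2}^{k+3}\E\|\E[Z_i\mid\cG]\|_F^2$, which is at most $18R^2$. As long as the energy can be increased by more than $18R^2K^{-k}$ by splitting every cell into at most $\exp(5K^k\Lambda)$ parts, we do so. This stops after at most $K^k$ steps, and multiplies the number of cells by at most $e^{5b_k}$. The result is $\cF_{k+1}$. It has at most $e^{Cb_k}\le e^{b_{k+1}}$ cells if $K$ is large.

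The stopping rule has the following consequence. Let $k\ge1$ and $r=K^{k-1}$. If $\cG$ splits every cell of $\cF_k$ into at most $e^{5r\Lambda}$ parts, then
\begin{equation}\label{eq:sat}
\E\big\|\E[Z_i\mid\cG]-\E_kZ_i\big\|_F^2\le18R^2/r,\qquad i=k+1,\,k+2 .
\end{equation}

Once $e^{b_k}\ge|\cE|$, we choose the partition into points in (a). From then on all diameters and martingale increments vanish, so all the sums below are finite.

\subsection{Diameters in the operator norm}

\begin{lemma}\label{le:A}
If $K$ is large, then $\sum_kb_k\E\epsilon_k^2\le C_K\Gamma^2$. Consequently, for every $j\ge0$,
\begin{equation}\label{eq:mixed}
\sum_k\sqrt{b_k}\,\E\,\epsilon_k\zeta_{k+j}\le C_K\Gamma\sigma .
\end{equation}
\end{lemma}

\begin{proof}
Put $H_k=\KL(q_{k+2}\|q_k)$. By \eqref{eq:gap}, $\E H_k=\E\psi(q_{k+2})-\E\psi(q_k)$. Hence $\sum_k\E H_k\le2\Lambda$.

Fix a cell $E$ of $\cF_k$, and put $\phi=\ell\sqrt{H_k/b_k}+\epsilon_{k+2}$ on $E$. We claim that $\{\phi\le a\}$ can be partitioned into at most $4e^{2b_k}$ sets of $\rho$-diameter at most $8a$. If $a\ge\ell$, one set suffices. Otherwise let $r=\lfloor\ell^2/a^2\rfloor$. Then $\ell/\sqrt r\le\sqrt2a$, and $rH_k\le b_k$ on $\{\phi\le a\}$. Apply Lemma \ref{le:fano} with $P_\omega=q_{k+2}(\omega)\in\cQ$, $Q=q_k$ and the estimator from (H2). We get at most $4e^{2b_k}$ sets on which $V_{k+2}$ has diameter at most $6a$. Since $\|V-V_{k+2}\|\le\epsilon_{k+2}\le a$, the claim follows.

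Lemma \ref{le:layer}, with $\Delta=2\ell$, now provides a competitor in the minimization (a). Refining a partition does not increase diameters, so
\[
\E\epsilon_{k+1}^2\le C\ell^2\,\E H_k/b_k+C\,\E\epsilon_{k+2}^2+C\ell^24^{-b_k}.
\]
Multiply by $b_{k+1}=K^2b_k=K^{-2}b_{k+2}$ and sum over $k$. For large $K$ the middle terms are absorbed by the left side. Together with $b_0\epsilon_0^2\le4\Gamma^2$, this proves the first assertion. The second follows from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Diameters in the changing metric}
Let $\cQ_k(\omega)\subset\cQ$ be the convex hull of the values of $q$ on the cell of $\cF_k$ containing $\omega$. Let $X$ be a standard Gaussian $N\times(N+1)$ matrix, independent of $\omega$, with law $\gamma$. Put $\beta=\sqrt\Lambda/(\ell R)$, so that $\Lambda/\beta=\Gamma R$ and $\beta\ell^2=\Gamma/R$. For $z\in\R^{m\times(N+1)}$ define
\[
B_k(z)=\E_X\max_{p\in\cQ_k}\Big\{\ip{X,W(p)^\T z}-\frac{\psi(p)}\beta\Big\}.
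\]
This is an $\cF_k$-measurable convex function of $z$, and it is nonincreasing in $k$. Moreover,
\begin{equation}\label{eq:Bbounds}
-\Lambda/\beta\le B_k(z)\le\beta\ell^2\|z\|_F^2/2 .
\end{equation}
For the lower bound, fix any $p$. For the upper bound, \eqref{eq:DV} bounds the maximum by $\beta^{-1}\log\sum_j\nu_j\exp(\beta\ip{X,W_j^\T z})$, and we apply Jensen's inequality.

The function $B_{k+2}$ is correlated with the martingale increment $z_{k+2}-z_k$. The next lemma shows that, up to a summable error, this increment still has only a second-order cost.

\begin{lemma}\label{le:mix}
Let $k\ge0$ and $y=z_{k+2}-z_k$. Then
\[
\E B_{k+2}(z_k+2y)\le\E B_k(z_k)+2\beta\ell^2\,\E\|y\|_F^2+C\Gamma R\,K^{-(k-1)/4}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: mixing the optimizers.}
Let $p=p(\omega,X)\in\cQ_{k+2}(\omega)$ attain the maximum in $B_{k+2}(z_k+2y)$. It is unique, and hence continuous in $X$, because $\psi$ is strictly convex. For fixed $X$ put $\bar p=\E_kp(\cdot,X)$. By convexity $\bar p\in\cQ_k$, so $\bar p$ is a competitor in $B_k(z_k)$. Given $(\omega,X)$, draw $J\in\cJ$ with law $p$. Since $z_k$ is $\cF_k$-measurable, \eqref{eq:gap} gives
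\begin{equation}\label{eq:mix1}
\E B_{k+2}(z_k+2y)-\E B_k(z_k)\le2\,\E\ip{W_JX,y}-I/\beta,\qquad I:=\E\KL(p\|\bar p).
\end{equation}

\emph{Step 2: using the gain in entropy.}
Let $P_\omega$ be the law of $(X,J)$ given $\omega$. Let $P_E$ be its average over the cell $E\in\cF_k$ that contains $\omega$. Then
\begin{equation}\label{eq:ent}
\E\KL(P_\omega\|P_E)=I,\qquad\KL(P_\omega\|\gamma\otimes\nu)\le\Lambda\quad\text{for every }\omega .
\end{equation}
By convexity, $\KL(P_E\|\gamma\otimes\nu)\le\Lambda$. By the chain rule, the law of $X$ given $J$ under $P_E$ has relative entropy at most $\Lambda$ with respect to $\gamma$, on average over $J$. Apply Theorem \ref{th:T2} to each of these conditional laws. We obtain a Markov kernel from $(X,J)$ to a new matrix $X'$, depending only on $E$, with the following properties under $P_E$. The matrix $X'$ has law $\gamma$, it is independent of $J$, and $\E\|X-X'\|_F^2\le2\Lambda$. We generate $X'$ by this kernel for all $\omega\in E$.

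Compare the law of $(\omega,X',J)$ with the law under which $\omega$ and $(X',J)$ keep their conditional distributions given $\cF_k$, but are conditionally independent. By \eqref{eq:ent} and data processing, the relative entropy is at most $I$. Under the second law, $X'$ is standard Gaussian and independent of $(\omega,J)$. So under that law
\[
\exp\big(2\beta\ip{X',W_J^\T y}-2\beta^2\ell^2\|y\|_F^2\big)
\]
has mean at most $1$. By \eqref{eq:DV},
\begin{equation}\label{eq:mix2}
2\,\E\ip{W_JX',y}\le I/\beta+2\beta\ell^2\,\E\|y\|_F^2 .
\end{equation}

\emph{Step 3: the remainder.}
Put $U=W_J(X-X')$, so that $\E\|U\|_F^2\le2\Gamma^2$. By \eqref{eq:mix1} and \eqref{eq:mix2}, it remains to bound $\E\ip{U,y}$. With $U_j=\E[U\mid\cF_j]$ we have
\[
\E\ip{U,y}=\sum_{i=k+1}^{k+2}\E\ip{U_i-U_{i-1},\,Z_i-\E_kZ_i}.
\]
Let $r=K^{k-1}$. It suffices to show, for $j\ge k$ and $i\in\{k+1,k+2\}$, that
\begin{equation}\label{eq:rem}
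|\E\ip{U_j,Z_i-\E_kZ_i}|\le C\Gamma R\,r^{-1/4}.
\end{equation}
For $k=0$ this is the Cauchy--Schwarz inequality, so let $k\ge1$.

By \eqref{eq:ent} and data processing, the law of $U$ given $\omega\in E$ has relative entropy at most $\Lambda$ with respect to a measure that depends only on $E$. By convexity, the same holds for the law of $U$ given $\cF_j$. Consider the event
\[
\mathcal H=\big\{\E[\|U\|_F^2\mid\cF_j]\le2\Gamma^2\sqrt r\big\},\qquad\PP(\mathcal H^c)\le r^{-1/2}.
\]
On $\mathcal H$, the mean of $r$ independent samples from the law of $U$ given $\cF_j$ is within $2\Gamma r^{-1/4}$ of $U_j$ with probability at least $1/2$, by Chebyshev's inequality. So Lemma \ref{le:fano} splits $E\cap\mathcal H$ into at most $4e^{2r\Lambda}$ sets on which $U_j$ has diameter at most $8\Gamma r^{-1/4}$. Adding the sets $E\setminus\mathcal H$, we obtain a partition $\cG$ to which \eqref{eq:sat} applies.

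Put $U^\circ=\E[U_j\mid\cG]$. The diameter bound on $\mathcal H$ and the Cauchy--Schwarz inequality on $\mathcal H^c$ give $\E\|U_j-U^\circ\|_F\le C\Gamma r^{-1/4}$. Since $\|Z_i-\E_kZ_i\|_F\le6R$, it is enough to prove \eqref{eq:rem} with $U^\circ$ in place of $U_j$. By \eqref{eq:sat},
\[
|\E\ip{U^\circ,Z_i-\E_kZ_i}|=\big|\E\ip{U^\circ,\E[Z_i\mid\cG]-\E_kZ_i}\big|\le6\,\Gamma R\,r^{-1/2}.\qedhere
\]
\end{proof}

From now on put $\Xi=\Gamma(R+\sigma^2/R)$, and note that $\Gamma\sigma\le\Xi$.

\begin{lemma}\label{le:B}
If $K$ is large, then $\sum_k\sqrt{b_k}\,\E a_k\le C_K\Xi$.
\end{lemma}

\begin{proof}
Put $\Delta_k=B_k(z_k)-B_{k+2}(z_k)\ge0$. With $y=z_{k+2}-z_k$, convexity gives $2B_{k+2}(z_{k+2})\le B_{k+2}(z_k)+B_{k+2}(z_k+2y)$. By Lemma \ref{le:mix},
\[
\E\Delta_k\le2\,\E\big[B_k(z_k)-B_{k+2}(z_{k+2})\big]+2\beta\ell^2\,\E(\zeta_{k+1}^2+\zeta_{k+2}^2)+C\Gamma R\,K^{-(k-1)/4}.
\]
The first terms telescope. Using \eqref{eq:Bbounds}, we obtain
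\begin{equation}\label{eq:drop}
\sum_k\E\Delta_k\le C\beta\ell^2\sigma^2+4\Lambda/\beta+C_K\Gamma R\le C_K\Xi .
\end{equation}

Let $a_k'(\omega)$ be the $\rho_k$-diameter of the cell of $\cF_{k+2}$ containing $\omega$. The triangle inequality gives $a_k'\le a_{k+1}+\epsilon_k\zeta_{k+1}$. Fix a cell $E$ of $\cF_k$, and put $\phi=\Delta_k/\sqrt{b_k}+a_k'$ on $E$. Suppose that $\{\phi\le a\}$ contains $M\ge e^{b_k}$ points $\omega_i$ whose mutual $\rho_k$-distances exceed $Aa$, where $A$ is a large absolute constant. Apply Lemma \ref{le:sud} to the map $p\mapsto W(p)^\T z_k$, the sets $\cQ_{k+2}(\omega_i)\subset\cQ_k$, and the points $q(\omega_i)$. It shows that, for some $i$,
\[
\Delta_k(\omega_i)\ge(cA-C)\,a\sqrt{b_k}>a\sqrt{b_k}.
\]
This contradicts $\phi(\omega_i)\le a$. Hence $\{\phi\le a\}$ can be partitioned into at most $e^{b_k}$ sets of $\rho_k$-diameter at most $2Aa$.

The $\rho_k$-diameter of $E$ is at most $12(k+1)\ell R$. So Lemma \ref{le:layer} provides a competitor in the minimization (b), and
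\[
\E a_k\le C\,\E\Delta_k/\sqrt{b_k}+C\,\E a_{k+1}+C\,\E\epsilon_k\zeta_{k+1}+C(k+1)2^{-b_k}\ell R .
\]
Multiply by $\sqrt{b_k}=K^{-1}\sqrt{b_{k+1}}$ and sum over $k$. For large $K$ the terms containing $a_{k+1}$ are absorbed by the left side. The lemma now follows from \eqref{eq:drop} and \eqref{eq:mixed}.
\end{proof}

\subsection{Proof of Proposition \ref{pr:key}}
We now fix $K$ and let the constants $C$ depend on it. Put $D_k=V_k-V_{k-1}$ and
\[
\alpha_k=\|D_k^\T z_{k-1}\|_F+\|D_k\|(\zeta_k+\zeta_{k+1}+\zeta_{k+2})\le C(k+1)\ell R .
\]
We have $S_k=D_k^\T V_{k-1}+V_{k-1}^\T D_k+D_k^\T D_k$ and $\|D_k\|_F\le\zeta_k$. Therefore
\begin{equation}\label{eq:alpha1}
\|D_k^\T w_{k+2}\|_2\le\alpha_k,\qquad\|S_k\|_F\le2\alpha_k .
\end{equation}
For $k\ge2$, the matrix $D_k$ is a difference of two averages of $V$ inside one cell of $\cF_{k-1}$. So $\|D_k\|\le\epsilon_{k-1}$ and $\|D_k^\T z_{k-2}\|_F\le a_{k-2}$, and hence
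\[
\alpha_k\le a_{k-2}+\epsilon_{k-1}(\zeta_{k-1}+\zeta_k+\zeta_{k+1}+\zeta_{k+2}).
\]
Lemma \ref{le:B} and \eqref{eq:mixed}, together with the trivial bound for $k=0,1$, give
\begin{equation}\label{eq:alpha2}
\sum_k\sqrt{b_k}\,\E\alpha_k\le C\Xi .
\end{equation}
Below we apply Lemma \ref{le:union} a bounded number of times for each $k$, with $b=b_k$ or $b=b_{k+2}$. Each time, the term containing $\Theta$ contributes at most $C(k+1)\,b\,e^{-b}\ell R$. We denote any such contribution by $\mathrm{err}_k$. Their sum over $k$ is at most $C\ell R\le C\Xi$.

We compare $Y=V\xi$ with the martingale transform
\[
\widetilde Y=\sum_{i\ge3}V_{i-3}(\xi_i-\xi_{i-1}).
\]

\emph{From $Y$ to $\widetilde Y$.} The final value of the martingale $(w_k)$ is $Y+\widetilde Y$. By orthogonality of martingale differences,
\[
\E\|Y\|_2^2-\E\|\widetilde Y\|_2^2=\sum_{i\ge0}\E\ip{(V-V_{i-3})\xi,\,w_i-w_{i-1}}=\sum_{k\ge0}\E\ip{\xi,\,D_k^\T w_{k+2}}.
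\]
The vector $D_k^\T w_{k+2}$ is $\cF_{k+2}$-measurable. Apply \eqref{eq:proj} to the projection onto its span. By \eqref{eq:alpha1}, the $k$th term has modulus at most $C\sqrt{b_k}\,\E\alpha_k+\mathrm{err}_k$. So \eqref{eq:alpha2} yields
\begin{equation}\label{eq:first}
\big|\E\|Y\|_2^2-\E\|\widetilde Y\|_2^2\big|\le C\Xi .
\end{equation}

\emph{From $\widetilde Y$ to $\|V\|_F$.} Put $\eta_k=\xi-\xi_{k+2}$. Since $V_{i-3}^\T V_{i-3}=\sum_{k\le i-3}S_k$, orthogonality gives
\begin{equation}\label{eq:second-id}
\E\|\widetilde Y\|_2^2-\E\|V\|_F^2=\sum_{k\ge0}\E\big[\eta_k^\T S_k\eta_k-\tr S_k\big].
\end{equation}
Write $S_k=S'+S''$ with $S'=S_k\Pi_k$. By the choice of $\Pi_k$,
\[
\tr|S'|\le\sqrt{2b_k}\,\|S_k\|_F,\qquad\|S''\|\le\|S_k\|_F/\sqrt{b_k}.
\]

Consider $S'$ first. The set $\mathcal B=\{\|\Pi_k\xi\|_2^2>C_1b_k\}$ is a union of cells of $\cF_{k+1}$. Outside it, (c) gives $|\ip{\eta_k,v_i}|\le1$ for all $i$, and thus $|\eta_k^\T S'\eta_k|\le\tr|S'|$. By \eqref{eq:proj},
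\[
\E\,1_{\mathcal B}\|\Pi_k\eta_k\|_2^2\le\E\,1_{\mathcal B}\|\Pi_k\xi\|_2^2\le C_1b_ke^{-b_k}.
\]
Therefore $|\E[\eta_k^\T S'\eta_k-\tr S']|\le C\sqrt{b_k}\,\E\|S_k\|_F+\mathrm{err}_k$.

For $S''$ we have
\[
\E[\eta_k^\T S''\eta_k-\tr S'']=\E[\xi^\T S''\xi-\tr S'']-\E\,\xi_{k+2}^\T S''\xi_{k+2}.
\]
By Lemma \ref{le:union}, the first term has modulus at most $C\sqrt{b_k}\,\E\|S_k\|_F+\mathrm{err}_k$. For the second, let $\Pi$ be the projection onto the span of $\xi_{k+2}$. Jensen's inequality gives $\|\xi_{k+2}\|_2^2\le\E_{k+2}\|\Pi\xi\|_2^2$. So the second term has modulus at most $\E(\|S''\|\,\|\Pi\xi\|_2^2)$, which satisfies the same bound by \eqref{eq:proj}. Summing in \eqref{eq:second-id} and using \eqref{eq:alpha1} and \eqref{eq:alpha2}, we get
\begin{equation}\label{eq:second}
\big|\E\|\widetilde Y\|_2^2-\E\|V\|_F^2\big|\le C\Xi .
\end{equation}

\emph{Conclusion.} By \eqref{eq:second},
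\[
\sigma^2=\E\|Y+\widetilde Y\|_2^2+\E\|V\|_F^2\le5R^2+2C\,\Gamma R+2C\,(\Gamma/R)\,\sigma^2 .
\]
The constant $C$ does not depend on $C_0$. If $C_0\ge4C$, then $R\ge C_0\Gamma$ implies $\sigma^2\le11R^2$, and so $\Xi\le12\Gamma R$. Now \eqref{eq:first} and \eqref{eq:second} give $|\E\|V\xi\|_2^2-\E\|V\|_F^2|\le24C\,\Gamma R$. This proves the proposition with $C_0=24C$. \qed

\end{document}
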